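\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\def\cg{{\mathbb G}}
\def\K{{\bf K}}
\newcommand\head[1]{\medskip\noindent\textbf{#1\ \ }}

\title{Separating Causal Treewidth From Treewidth Using One Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note simplifies the proof of a theorem of Darwiche on inference with unknown causal mechanisms. The theorem says that causal treewidth never exceeds treewidth, and that it can equal \(2\) for graphs with \(n^2+2n+1\) variables and treewidth \(n+1\). We use a different family of graphs, in which a single exogenous variable has \(n+1\) children and every two of these have a common child. The treewidth is then read off one clique, and the same small jointree fragment is used for every common child, however the fragments are connected. The proof starts from the definitions and gives the stated values exactly for every \(n \geq 1\).
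\end{abstract}

\section{Introduction}

The cost of variable elimination is exponential in treewidth; see~\cite{book} for a textbook account. Darwiche showed in~\cite{advance} that this cost can drop when some variables are functions of their parents, even if the functions are unknown. His method places several copies of each function in a jointree and then \emph{thins} the jointree. In~\cite[Theorem~5]{source} he proved that the best resulting width, the \emph{causal treewidth}, can stay at \(2\) while treewidth grows. Thinning was later formalized through two rules by Chen and Darwiche~\cite{chen}, and applied to counterfactual reasoning in~\cite{han}.

The only earlier proof of the theorem known to us is the sketch in~\cite{source}. Its graphs have two roots with \(n\) children each, and a common child for every pair with one member from each side. Most of the sketch goes into finding their treewidth. It passes to the moral graph, invokes the theorem that simplicial nodes can be eliminated first, appeals to an omitted argument about all orders of the remaining nodes, and leaves a particular order to be checked. We avoid these steps by choosing graphs that consist of a clique and some childless variables. The lower bound holds because the clique has \(n+2\) variables, and the upper bound holds because nothing else remains once the childless variables are gone.

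The change of family is our contribution. Copying a mechanism once per child comes from~\cite{advance}, and the three-leaf jointree fragment comes from~\cite{source}. The clique bound and the conversion of elimination orders into jointrees are standard~\cite[Chapter~9]{book}. We include their short proofs, and we also justify the thinning, which~\cite{source} presents as a figure. Sections~\ref{sec:ve} and~\ref{sec:jt} give the definitions and Section~\ref{sec:main} gives the proof.

\section{Causal Graphs and Variable Elimination}
\label{sec:ve}

A \emph{causal graph} is a directed acyclic graph over discrete variables, each of which is either \emph{exogenous} (and then has no parents) or \emph{endogenous}. Every variable \(V\) has a \emph{factor} \(f_V\), a numerical function of \(V\) and its parents; we say that the factor \emph{mentions} these variables. If \(V\) is exogenous, \(f_V\) is a distribution. If \(V\) is endogenous, \(f_V\) is a \emph{mechanism}: for each instantiation of the parents, it equals \(1\) at one value of \(V\) and \(0\) at the others.

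Variable elimination maintains a pool of factors, initially the \(f_V\). To eliminate \(X\), it takes out all factors that mention \(X\), multiplies them, sums \(X\) out of the product, and returns the result to the pool. As in~\cite[Section~4]{source}, we define treewidth by this process.

\begin{definition}
The width of an elimination order is the largest number of variables in any of its products, minus one. The treewidth of a causal graph is the least width of an order on all its variables.
\end{definition}

\section{Jointrees with Causal Mechanisms}
\label{sec:jt}

\head{Jointrees}
A (binary) \emph{jointree} is a tree whose internal nodes have three neighbors and whose leaves each \emph{host} one factor \(f_V\). An exogenous factor has exactly one host and a mechanism has one or more. The \emph{separator} of an edge consists of the variables mentioned on both sides of it. The \emph{cluster} of a leaf consists of the variables of its factor, and the cluster of an internal node is the union of its three separators. The \emph{width} is the largest cluster size minus one.

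\head{Thinning}
We use the two rules of~\cite{chen}, following their statement in~\cite[Section~2.3]{han}. Each applies to an endogenous variable \(X\).
\begin{itemize}
\item \emph{Cut.} If \(X\) is in every separator on the path between two hosts of \(f_X\), delete it from one of these separators.
\item \emph{Prune.} If \(X\) is in only one of the separators at an internal node, delete it from that separator.
\end{itemize}
Applying the rules until neither applies gives a \emph{thinned jointree}, whose clusters are computed from the reduced separators. No rule enlarges a cluster or changes the cluster of a leaf.

\begin{definition}
The causal treewidth of a causal graph is the least width of a thinned jointree for it.\footnote{In~\cite{han} the jointree must also have polynomial size. All our jointrees have linear size. In~\cite{source} thinning is described as shrinking separators while keeping the compiled circuit correct. We check that condition directly after the proof.}
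\end{definition}

\section{Separating the Two Widths}
\label{sec:main}

\head{The Graphs}
The smallest of our graphs is a diamond: an exogenous variable \(U\) has children \(X_0\) and \(X_1\), which have a common child \(Z_{01}\). For general \(n \geq 1\), let \(P\) be the set of ordered pairs of distinct elements of \(\{0,\ldots,n\}\), with \((1,0)\) left out. The graph \(\cg_n\) has one exogenous variable \(U\) and the edges
\[
U \to X_i \quad (0 \leq i \leq n), \qquad\qquad X_i \to Z_{ij} \leftarrow X_j \quad ((i,j) \in P).
\]
It has \(1+(n+1)+(n^2+n-1) = n^2+2n+1\) variables, and every two of the \(X_i\) have a common child; see Figure~\ref{fig}.\footnote{The set \(P\) is chosen only to match the count stated in~\cite[Theorem~5]{source}. The family built in the sketch there has \(n^2+2n+2\) variables. Restoring the pair \((1,0)\) gives that count too, with the same proof.}

\begin{figure}[tb]
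\centering
\begin{tikzpicture}[>=stealth,baseline=(current bounding box.center)]
\node (U) at (0,2.6) {\(U\)};
\node (X0) at (-1.6,1.4) {\(X_0\)};
\node (X1) at (0,1.4) {\(X_1\)};
\node (X2) at (1.6,1.4) {\(X_2\)};
\foreach \i in {0,1,2} \draw[->] (U) -- (X\i);
\foreach \i/\j/\p in {0/1/-2.2,0/2/-1.1,2/0/0,1/2/1.1,2/1/2.2}{
  \node (Z\i\j) at (\p,0) {\(Z_{\i\j}\)};
  \draw[->] (X\i) -- (Z\i\j);
  \draw[->] (X\j) -- (Z\i\j);
}
\end{tikzpicture}
\qquad
\begin{tikzpicture}[baseline=(current bounding box.center)]
\node (z) at (0,0) {\(f_{Z_{ij}}\)};
\node[circle,draw,minimum size=6mm] (a) at (2.2,0) {\(a\)};
\node[circle,draw,minimum size=6mm] (b) at (4.2,0) {\(b\)};
\node (xi) at (2.2,-1.6) {\(f_{X_i}\)};
\node (xj) at (4.2,-1.6) {\(f_{X_j}\)};
\draw (z) -- node[above] {\small \(X_iX_j\)} (a);
\draw (a) -- node[above] {\small \(UX_j\)} (b);
\draw (a) -- node[left] {\small \(UX_i\)} (xi);
\draw (b) -- node[left] {\small \(UX_j\)} (xj);
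\draw (b) -- node[above] {\small \(U\)} node[below] {\small stem} (6,0);
\end{tikzpicture}
\caption{The graph \(\cg_2\) (left) and the branch \(B_{ij}\) with its separators after thinning (right).}
\label{fig}
\end{figure}

\begin{thm}[\cite{source}]
Every causal graph of treewidth \(w\) has causal treewidth at most \(w\). For every integer \(n \geq 1\), some causal graph on \(n^2+2n+1\) variables has treewidth \(n+1\) and causal treewidth \(2\).
\end{thm}

\begin{proof}
\emph{The inequality.}
Run an elimination order of width \(w\), multiplying factors two at a time, and finally multiply the constants left in the pool. Record the multiplications as a binary tree with leaves \(f_V\). A variable is summed out only after all factors mentioning it have been combined, so the factor passed up an edge mentions every variable in that edge's separator. Each cluster therefore lies within the factor hosted or formed at its node, and has at most \(w+1\) variables. Merging the two edges at the root gives a jointree of width at most \(w\), and thinning cannot increase this width.

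\smallskip
\emph{The treewidth of \(\cg_n\) is \(n+1\).}
Any two of the \(n+2\) variables in \(\K = \{U,X_0,\ldots,X_n\}\) share a factor, and they keep sharing one until one of them is eliminated. So in every order, eliminating the first member of \(\K\) forms a product that mentions all of \(\K\). Conversely, eliminate the \(Z_{ij}\) first. Each is in a single factor, which has \(3 \leq n+2\) variables, and afterwards only the \(n+2\) variables of \(\K\) remain.

\smallskip
\emph{The causal treewidth of \(\cg_n\) is \(2\).}
It is at least \(2\) because a host of \(f_{Z_{01}}\) has a cluster of size three. For the upper bound, build a \emph{branch} \(B_{ij}\) for each \((i,j) \in P\): a node \(a\) joins hosts of \(f_{Z_{ij}}\) and \(f_{X_i}\), and a node \(b\) joins \(a\) and a host of \(f_{X_j}\). Call the third edge at \(b\) the \emph{stem}. Connect the branches, through their stems, and one host of \(f_U\) into a jointree in any way.

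Fix \(X \in \{X_0,\ldots,X_n\}\). The edges whose separators contain \(X\) form the smallest subtree \(T\) connecting the leaves that mention \(X\). A branch that mentions \(X\) does so at exactly two leaves, one of which hosts \(f_X\). Choose one such branch \(B\). For each other such branch \(B'\), cut \(X\) from the stem of \(B'\). This is allowed because the path between the hosts of \(f_X\) in \(B\) and \(B'\) crosses no third stem, so earlier cuts have not touched it. Each remaining component of \(T\) contains exactly two leaves of the jointree, both from the same branch. Pruning reduces the component to the path between them, which lies inside that branch.

Do this for every \(X\). No \(Z_{ij}\) is in a separator, since only one leaf mentions it. Hence the separators inside \(B_{ij}\) are contained in \(\{U,X_i,X_j\}\), and all others, including those of stems, are contained in \(\{U\}\). Every factor also has at most three variables. So every cluster has size at most three, and any further thinning preserves this.
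\end{proof}

\head{The Compiled Circuit}
The correctness of this thinned jointree can be seen without any general result on thinning, by conditioning on \(U\) in the manner of~\cite{pearl}. Encode evidence on each endogenous \(V\) by a factor \(\lambda_V\), equal to \(1\) at the values the evidence allows and \(0\) elsewhere, and attach it to the hosts of \(f_V\). Passing factors toward the host of \(f_U\) computes
\[
\sum_U f_U \prod_{(i,j) \in P}
\Bigl(\, \sum_{X_j} \lambda_{X_j} f_{X_j} \sum_{X_i} \lambda_{X_i} f_{X_i} \sum_{Z_{ij}} \lambda_{Z_{ij}} f_{Z_{ij}} \Bigr).
\]
A value \(u\) of \(U\) forces the values of all other variables, and the mechanisms cancel every term that uses other values. So the bracket for \((i,j)\) equals \(1\) if the forced values of \(X_i,X_j,Z_{ij}\) agree with the evidence, and \(0\) otherwise. Every endogenous variable occurs in some bracket. The expression is therefore the total probability of those \(u\) that produce the evidence, whatever the mechanisms are.

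\head{A Wider Gap}
The argument for causal treewidth \(2\) uses only that each index occurs in a pair of \(P\). We may thus take \(P\) to be the edge set, oriented arbitrarily, of any graph \(H\) without isolated vertices. The moral graph then contains \(H\), so the treewidth is at least that of \(H\). There are constants \(c,d>0\) and arbitrarily large connected graphs with \(k\) vertices, maximum degree at most \(d\) and treewidth at least \(ck\), namely expanders; see~\cite{grohe}. These give causal graphs with \(N \leq 1+k+dk/2\) variables, causal treewidth \(2\) and treewidth \(\Omega(N)\), compared with \(\sqrt{N}\) in the theorem.

\section{Conclusion}

We proved the separation of causal treewidth from treewidth using one exogenous variable and one clique. Ordinary elimination must at some point hold the whole clique in a single factor. A thinned jointree instead recomputes two of its members from \(U\) wherever they are needed, so that only \(U\) passes between branches.

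\end{document}
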